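# Condition Numbers of Learned Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain (MC) is usually learned by counting the transitions in a training sequence produced by a concept MC. Bounds computed from the learned MC depend on its condition number. We ask how large this number is when the sequence has an arbitrary length $l$, possibly far too short to visit all $n$ states.

We obtain three results. The first is an exact formula for the expected Kemeny constant of the learned MC, when the sequence is closed by an edge from its last state to its first. The second is that, for an irreducible concept, this expectation is at most twice the Kemeny constant of the concept. For a stationary start the same bound holds without closing the sequence. The third is that the expected condition number is $O(l\min\{\ln n,\sqrt l\})$ for every concept with $n\ge2$ states, with or without closing. For all $n\ge3$ and $l\ge36$, an ergodic concept with at most $n$ states attains this order.

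## Abbreviations and Notations

- $M=(V,\iota,Q)$: the concept MC, with $n=|V|$ states and initial distribution $\iota$
- $s=(s_0,\dots,s_{l-1})$: the training sequence, $l\ge2$
- $y=s_{l-1}$: its last state
- $V_j=\{s_0,\dots,s_{j-1}\}$: the states in its first $j$ positions
- $N(u,v)$: the number of transitions from $u$ to $v$ in $s$
- $\hat Q,\ Q^{\rm ml},\ Q^\circ$: a learned MC, the maximum likelihood MC, the closed MC
- $\sigma,\ \kappa,\ K$: stationary distribution, condition number, Kemeny's constant
- $H(u,v)$: the expected hitting time of $v$ from $u$, with $H(u,u)=0$
- $R_A,\ R_{-v}$: the principal submatrices of $R$ on $A$ and on all states except $v$
- $L_m(A)$: the total weight of the closed walks of length $m$ that meet $A$

## 1 Introduction

What is new here:

- Guarantees for the conditioning of a learned MC normally start to apply once every state has been seen many times. Ours hold for every sequence length.
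- We do not show that the learned MC is close to the concept, which it need not be. We compute the expectation of its Kemeny constant exactly and derive the bounds from this computation.

Talyansky [1] proposed to bound the sample complexity of an individual MC using the MC learned from its training sequence. The resulting practical bound contains the condition number of the learned MC [1, Lemma 7.1.3]. Such a bound is needed most when data are scarce. But then the learned MC lives on a sparse random graph, which may have bottlenecks that the concept does not have. How badly conditioned can it be?

**Example.** Let $s$ wait at one end of a path of $j$ states, walk straight to the other end, wait again, and walk straight back. The learned MC is a random walk on this path with two sticky ends. Its condition number is at least of order $lj$ (Example 4.1.2), so it can reach order $l\min\{n,l\}$.

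We show that no Markov source makes such behavior typical. The following table summarizes the results, with $C$ an absolute constant.

| Concept MC | Bound on $\mathbb E\,\kappa$ of the learned MC | Theorem |
|---|---|---|
| irreducible, with a closed sequence or a stationary start | $1+4K(Q)$ | 6.0.1 |
| arbitrary, $n\ge 2$ | $Cl\min\{\ln n,\sqrt l\}$ | 7.1.4 |
| ergodic, with mixing time $\tau$ | $Cl\sqrt{\tau\ln(2\tau)}$ | 7.1.4 |

The second line is sharp (Theorem 7.2.1). The first yields a lower bound on the sample complexity of the concept, for a worst-case initial state, computed from the learned MC with no assumption on its accuracy (Corollary 6.0.2).

Section 2 reviews earlier work and Section 3 states the problems. Section 4 collects background. Section 5 proves the exact formulas, and Section 6 uses them to compare the learned MC with the concept. Section 7 derives the remaining bounds and ends with the matching example.

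## 2 Related Work

### 2.1 Learning Markov Chains

Hsu et al. [2] use a condition number of a smoothed learned MC to construct empirical confidence intervals for reversible chains. Wolfer and Kontorovich [3] estimate the mixing parameters of non-reversible chains. The sample sizes at which these estimates are guaranteed to be accurate are at least of order $1/\min_v\sigma_v\ge n$. Chan, Ding and Li [4] express the complexity of learning all the rows through the time needed to visit every state many times. We know of no earlier bounds like those in the table that hold for all lengths.

### 2.2 Condition Numbers

Cho and Meyer [5] compare the standard condition numbers, including the one used in [1] and here. Hunter [6] shows that Kemeny's constant is itself a condition number for the stationary distribution.

### 2.3 Counting Sequences

Sequences with given transition counts are enumerated by the BEST theorem [7] and Whittle's formula [8]. Lemma 5.1.1 is a generating-function form of this classical count. A loop-insertion argument of the same kind as our proof of Theorem 5.2.1 appears in [9, Section 6], in a study of the bootstrap for countable chains. The expectation of an inverse is computable here because the sampling weights contain the determinant by which the inverse divides. Dereziński and Warmuth [10] use the same cancellation in volume sampling.

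### 2.4 Walks and Their Traces

Benjamini, Gurel-Gurevich and Lyons [11] study random walk on the undirected trace of a walk. The learned MC retains the directions. Our $l^{3/2}$ bound uses the law of loop-erased random walk [12, Chapter 9]. Its exponent is the one known for random walk on critical random trees [13]. That it should be universal was also suggested by the square-root correlation decay of Harvey, Srivastava and Vondrák [14], although our proof is different.

## 3 Problem Statement

The set $V$ is finite, and $s$ is drawn from $M$.

**Definition 3.0.1.** A *learned MC* is a stochastic matrix $\hat Q$ on $V_l$, chosen as a function of $s$, such that
$$\hat Q(u,v)=\frac{N(u,v)}{\sum_{w}N(u,w)}\qquad\text{for all }u\ne y. \tag{3.1}$$
The *closed MC* $Q^\circ$ is obtained by adding one transition from $y$ to $s_0$ to the counts and normalizing every row. The *maximum likelihood MC* $Q^{\rm ml}$ uses (3.1) in row $y$ as well. If no transition out of $y$ was observed, we set $Q^{\rm ml}=Q^\circ$.

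The estimator of [1] is $Q^{\rm ml}$. Closing makes the edge frequencies stationary (compare [1, Lemma 7.2.1]) and makes $Q^\circ$ irreducible. In every learned MC, the state $y$ is reachable from all states.

**Definition 3.0.2.** Let $R$ be a stochastic matrix in which some state is reachable from all states, and let $\sigma$ be its stationary distribution. Put
$$Z=(I-R+\mathbf 1\sigma^{T})^{-1},\qquad \kappa(R)=\|Z\|_\infty,\qquad K(R)=\operatorname{tr}Z-1=\sum_{\lambda\ne1}\frac1{1-\lambda}.$$
The sum is over the eigenvalues of $R$, with multiplicity.

**Problem 1.** Can the learned MC be much worse conditioned than the concept?

**Problem 2.** Given only $n$ and $l$, how large can $\mathbb E\,\kappa(\hat Q)$ be?

## 4 Mathematical Background

### 4.1 Condition Numbers and Hitting Times

Let $R$ be irreducible and let $D=Z-\mathbf 1\sigma^T$. Then $D\mathbf 1=0$, $\sigma^TD=0$, $(I-R)D=I-\mathbf 1\sigma^T$ and $\operatorname{tr}D=K(R)$. We use two standard identities [15, Chapter 2]:
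$$D(w,w)-D(v,w)=\sigma_wH(v,w), \tag{4.1}$$
$$(I-R_{-v})^{-1}(w,w)=\sigma_w\big(H(v,w)+H(w,v)\big)\qquad(w\neq v). \tag{4.2}$$
Summing (4.1) over $w$ gives
$$K(R)=\sum_w\sigma_wH(v,w)\qquad\text{for every }v. \tag{4.3}$$

**Lemma 4.1.1.** If $v$ is reachable from every state of $R$, then
$$\kappa(R)\le1+2K(R),\qquad K(R)\le\operatorname{tr}(I-R_{-v})^{-1}.$$
If $R$ is irreducible, then $\sum_v\sigma_v\operatorname{tr}(I-R_{-v})^{-1}=2K(R)$.

**Proof.** First let $R$ be irreducible. By (4.1), $D(u,w)\le D(w,w)$, and averaging over $u$ gives $D(w,w)\ge0$. Each row of $D$ sums to zero, so
$$\sum_w|D(u,w)|=2\sum_wD(u,w)_+\le2K(R).$$
This bounds $\kappa$. The other two claims follow from (4.2) and (4.3).

In general, mix row $v$ with the uniform distribution, which makes $R$ irreducible, and let the mixing weight tend to zero. The matrix $Z$ is continuous in this limit because the eigenvalue $1$ is simple. ∎

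Now let $R$ be irreducible and reversible, with second largest eigenvalue $\lambda_2$. Then $1/(1-\lambda_2)$ is an eigenvalue of $Z$ and one of the positive terms of $K$. The variational formula for $\lambda_2$ gives, for every nonconstant $\varphi$,
$$\min\{\kappa(R),K(R)\}\ \ge\ \frac{\operatorname{Var}_\sigma\varphi}{\frac12\sum_{u,v}\sigma_uR(u,v)(\varphi(u)-\varphi(v))^2}. \tag{4.4}$$

**Example 4.1.2.** In the example of Section 1, take $2\le j\le l/4$ and let each end occupy at least $l/4$ positions of $s$. Let $\varphi$ be the position on the path. For $Q^\circ$, the variance is at least $(j-1)^2/16$ and the denominator in (4.4) is $(j-1)/l$. Thus $\kappa(Q^\circ)\ge l(j-1)/16$.

### 4.2 Closed Walks and Loop Erasure

A *closed walk* of length $m\ge0$ is a sequence $b=(b_0,\dots,b_m)$ with $b_m=b_0$. Its weight is $Q(b)=\prod_{i<m}Q(b_i,b_{i+1})$. The closed walks of length $m$ that meet $A\subseteq V$ have total weight
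$$L_m(A)=\operatorname{tr}Q^m-\operatorname{tr}(Q_{V\setminus A})^m.$$
In particular, $L_0(A)=|A|$. Each $L_m$ is increasing and subadditive in $A$.

When needed, we continue $s$ to an infinite trajectory of $M$. Its *loop erasure* $\Gamma_t$ starts from $\Gamma_{-1}=\emptyset$. If $s_t\notin\Gamma_{t-1}$, we append $s_t$. Otherwise we cut $\Gamma_{t-1}$ back to $s_t$. The process $(\Gamma_t)$ is a MC on self-avoiding paths. The following formula is classical [12].

**Lemma 4.2.1.** For $0<z<1$ and a self-avoiding path $\gamma=(\gamma_0,\dots,\gamma_k)$,
$$\sum_{t\ge0}z^t\,\mathbb P(\Gamma_t=\gamma)=\iota(\gamma_0)\,z^k\prod_{i<k}Q(\gamma_i,\gamma_{i+1})\cdot\frac{\det(I-zQ_{V\setminus\gamma})}{\det(I-zQ)}.$$

**Proof.** Split a walk with loop erasure $\gamma$ at its last visits to $\gamma_0,\gamma_1,\dots$. It consists of the edges of $\gamma$ and, for each $i$, an arbitrary closed walk at $\gamma_i$ inside $U_i=V\setminus\{\gamma_0,\dots,\gamma_{i-1}\}$. By Cramer's rule, the generating function of these closed walks is $\det(I-zQ_{U_{i+1}})/\det(I-zQ_{U_i})$. The product telescopes. ∎

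## 5 Kemeny's Constant of the Learned MC

Put
$$G(s)=\operatorname{tr}(I-\hat Q_{-y})^{-1}.$$
This number is the same for all learned MCs, and $K(\hat Q)\le G(s)$ by Lemma 4.1.1. We first express $K(Q^\circ)$ and $G(s)$ as ratios of counts, and then average over $s$.

### 5.1 A Fixed Training Sequence

Regard the $l-1$ transitions of $s$ and the *closing edge* $(y,s_0)$ as $l$ distinct edges. Each state $u$ has equal in-degree and out-degree, denoted $\deg u$.

A *pairing* is a permutation $\pi$ of the edges such that $\pi(e)$ starts where $e$ ends. A uniformly random pairing chooses, independently at each state, a uniform bijection from the incoming edges to the outgoing edges. For a set $U$ of edges, let $Q^U(u,v)$ be the number of edges of $U$ from $u$ to $v$, divided by $\deg u$.

**Lemma 5.1.1.** For a uniformly random pairing,
$$\det(I-zQ^U)=\mathbb E_\pi\prod_{\substack{c\text{ a cycle of }\pi\\ c\subseteq U}}\big(1-z^{|c|}\big).$$

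**Proof.** Let $\Pi$ be the permutation matrix of $\pi$, and let $P=\mathbb E_\pi\Pi$. The matrix $\Pi_U$ is a direct sum of cycles and nilpotent blocks, so the product equals $\det(I-z\Pi_U)$.

We claim that $\mathbb E_\pi\det\Pi_W=\det P_W$ for every set $W$ of edges. Suppose that two edges of $W$ end at the same state. Exchanging their images preserves the law of $\pi$ and changes the sign of $\det\Pi_W$, while $P_W$ has two equal rows. Both sides then vanish. Otherwise the rows of $\Pi_W$ are independent, and the claim follows from multilinearity. Expanding in principal minors gives $\mathbb E_\pi\det(I-z\Pi_U)=\det(I-zP_U)$.

Finally, $P_U=B_1B_2$, where $B_1(e,u)=\mathbf 1\{e\text{ ends at }u\}$ and $B_2(u,f)=\mathbf 1\{f\text{ starts at }u\}/\deg u$ for $e,f\in U$. Since $B_2B_1=Q^U$, we have $\det(I-zP_U)=\det(I-zQ^U)$. ∎

Let $T_1\ge1$ be the number of pairings with one cycle, and let $\mathcal T_2$ be the set of pairings with exactly two cycles. For $\pi\in\mathcal T_2$, let $c_\pi$ be the cycle that does not contain the closing edge.

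**Lemma 5.1.2.** For every sequence $s$,
$$K(Q^\circ)=|V_l|-\frac{l+1}2+\frac1{T_1}\sum_{\pi\in\mathcal T_2}|c_\pi|\Big(1-\frac{|c_\pi|}l\Big), \tag{5.1}$$
$$G(s)=|V_l|-1+\frac1{T_1}\sum_{\pi\in\mathcal T_2:\ c_\pi\text{ avoids }y}|c_\pi|. \tag{5.2}$$

**Proof.** Put $z=1-\eta$ in Lemma 5.1.1. First let $U$ contain all the edges, so that $Q^U=Q^\circ$. The left side is $\eta\prod_{\lambda\ne1}(1-\lambda+\eta\lambda)$. The ratio of its $\eta^2$ coefficient to its $\eta$ coefficient is
$$\sum_{\lambda\ne1}\frac{\lambda}{1-\lambda}=K(Q^\circ)-|V_l|+1.$$
On the right, only pairings with at most two cycles contribute to these coefficients. The ratio there is
$$\frac{-T_1\binom l2+\sum_{\pi\in\mathcal T_2}|c_\pi|(l-|c_\pi|)}{l\,T_1}.$$
This proves (5.1).

Next let $U$ consist of the edges not incident to $y$. The left side is $\det(I-z\hat Q_{-y})$, and the ratio of its $\eta$ coefficient to its constant term is $G(s)-|V_l|+1$. On the right, this ratio is
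$$\frac{\mathbb E_\pi\big[\,|c|\,;\ \text{exactly one cycle }c\text{ avoids }y\big]}{\mathbb P_\pi(\text{no cycle avoids }y)}.$$
Fix the bijections at all states other than $y$. They determine the cycles that avoid $y$, and they arrange the remaining edges into $\deg y$ trails from $y$ to $y$. The bijection at $y$ joins these trails into a single cycle with probability $1/\deg y$. Imposing this condition in both the numerator and the denominator therefore leaves the ratio unchanged, and gives (5.2). ∎

### 5.2 A Random Training Sequence

The probability of observing given counts contains the factor $T_1$. It cancels the denominators in Lemma 5.1.2.

**Theorem 5.2.1.** For every concept MC, every initial distribution and every $l\ge2$,
$$\mathbb E\,K(Q^\circ)=\sum_{m=0}^{l-1}\Big(1-\frac ml\Big)\big(\mathbb E\,L_m(V_{l-m})-1\big), \tag{5.3}$$
$$\mathbb E\,G(s)=\sum_{m=0}^{l-1}\mathbb E\big[L_m(V_{l-m})-L_m(\{s_{l-m-1}\})\big]. \tag{5.4}$$

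**Proof.** Group the sequences into classes by their first state and their counts $N$. The sequences in a class $\mathcal C$ have the same last state $y$ and the same probability $p=\iota(s_0)\prod Q(u,v)^{N(u,v)}$. Put $B=\prod N(u,v)!$.

A pairing with one cycle, read starting after the closing edge, spells a sequence of $\mathcal C$. Each sequence arises $B$ times, once for each assignment of the parallel edges to its positions. Hence $T_1=B|\mathcal C|$.

Fix $1\le m\le l-1$. Let $\mathcal P_m(\mathcal C)$ be the set of pairs $(a,b)$ in which $a$ is a sequence of $l-m$ states starting at $s_0$, $b$ is a closed walk of length $m$, and the counts of $a$ and $b$ add up to $N$. Balance of degrees forces $a$ to end at $y$.

Take $\pi\in\mathcal T_2$ with $|c_\pi|=m$, and mark one edge of $c_\pi$. Reading one cycle after the closing edge and the other from the marked edge gives a pair in $\mathcal P_m(\mathcal C)$. Again each pair arises $B$ times. Since the class has probability $p|\mathcal C|$,
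$$\mathbb P(s\in\mathcal C)\cdot\frac{m\,\#\{\pi\in\mathcal T_2:|c_\pi|=m\}}{T_1}=p\,|\mathcal P_m(\mathcal C)|=\sum_{(a,b)\in\mathcal P_m(\mathcal C)}\mathbb P(a)\,Q(b). \tag{5.5}$$

A pair $(a,b)$ belongs to some class, necessarily unique, exactly when $b$ meets $a$. Indeed, if they meet, we can splice $b$ into $a$. If they do not, no walk from the start of $a$ along their edges can reach $b$.

The sum of (5.5) over all classes is therefore $\mathbb E\,L_m(V_{l-m})$. Substituting in (5.1), and using $L_0(V_l)=|V_l|$ and $\sum_{m<l}(1-m/l)=(l+1)/2$, we get (5.3).

The condition that $c_\pi$ avoids $y$ means that $b$ avoids the last state of $a$. The same computation then turns (5.2) into (5.4). ∎

## 6 Learned MC vs. Concept MC

For $\kappa$ itself, the answer to Problem 1 is yes. If all entries of $Q$ equal $1/n$, then $\kappa(Q)=1$. For $n\ge l^2$, the states of $s$ are distinct with probability at least $1/2$. Then $Q^\circ$ is a directed cycle, and $\kappa(Q^\circ)\ge|1-e^{2\pi i/l}|^{-1}\ge l/(2\pi)$.

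For Kemeny's constant the answer is no, in expectation.

**Theorem 6.0.1.** Let $Q$ be irreducible and $l\ge2$.

(i) For every initial distribution, $\mathbb E\,K(Q^\circ)\le2K(Q)$.

(ii) If $Q$ is reversible, the factor $2$ in (i) can be replaced by $1+1/l$.

(iii) If $\iota=\sigma$, every learned MC satisfies $\mathbb E\,K(\hat Q)\le2K(Q)$.

In cases (i) and (iii), the expected condition number is at most $1+4K(Q)$.

**Proof.** Since $L_m\le\operatorname{tr}Q^m$, formula (5.3) gives
$$\mathbb E\,K(Q^\circ)\le\frac1l\sum_{j=1}^l\sum_{m<j}(\operatorname{tr}Q^m-1)=\frac1l\sum_{j=1}^l\operatorname{tr}\big((I-Q^j)D\big). \tag{6.1}$$
By (4.1), the $j$th trace equals $\sum_{w,v}\sigma_wQ^j(w,v)H(v,w)$. The triangle inequality for hitting times and (4.3) give
$$H(v,w)\le\sum_u\sigma_u\big(H(v,u)+H(u,w)\big)=K(Q)+\sum_u\sigma_uH(u,w).$$
Averaging over $w$ and using (4.3) again bounds each trace by $2K(Q)$. This proves (i).

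For (ii), the $j$th trace is $\sum_{\lambda\ne1}(1-\lambda^j)/(1-\lambda)$. The eigenvalues are real, and $\sum_{j=1}^l\lambda^j\ge-1$ on $[-1,1]$.

For (iii), the $m$th term of (5.4) counts only closed walks that avoid $s_{l-m-1}$, and this state has law $\sigma$. By Lemma 4.1.1,
$$\mathbb E\,K(\hat Q)\le\mathbb E\,G(s)\le\sum_v\sigma_v\sum_{m\ge0}\operatorname{tr}(Q_{-v})^m=2K(Q).$$
The same lemma gives the bound on $\kappa$. ∎

**Example.** Let $Q$ be the directed $n$-cycle, so that $K(Q)=(n-1)/2$. For $n\le l\le2n$, formula (5.3) gives
$$K(Q^\circ)=2n-\frac{n^2}l-\frac{l+1}2.$$
For $n=2$ and $l=3$, this is equality in (ii). For $l\sim\sqrt2\,n$, the ratio $K(Q^\circ)/K(Q)$ tends to $4-2\sqrt2$. The best constant in (i) thus lies between $4-2\sqrt2\approx1.17$ and $2$. We do not determine it.

Theorem 6.0.1 gives a bound of the kind sought in [1].

**Corollary 6.0.2.** Let $Q$ be irreducible, $n\ge2$ and $\delta\in(0,1)$. There are states $u,w$, depending only on $Q$, for which the following holds with probability at least $1-\delta$ over $s$. If $Q'$ differs from $Q$ only in row $w$ and
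$$t\le\delta K(Q^\circ)/4,$$
then every test between $Q$ and $Q'$ based on a fresh run of $t$ transitions from $u$ has error at least $1/4$ under equal priors.

**Proof.** By Markov's inequality, $K(Q^\circ)\le2K(Q)/\delta$ with probability at least $1-\delta$. Then $t\le K(Q)/2$.

Let $(u,w)$ maximize $H$, so that $H(u,w)\ge K(Q)$. Let $q$ be the probability of hitting $w$ from $u$ within $t$ steps. The Markov property gives $H(u,w)\le t+(1-q)H(u,w)$, and hence $q\le1/2$. Runs that avoid $w$ have the same probability under $Q$ and $Q'$. The two laws are therefore within total variation distance $1/2$. ∎

## 7 The Worst Concept

### 7.1 Derivation

By Lemma 4.1.1 and (5.4), every learned MC satisfies
$$\mathbb E\,K(\hat Q)\le W_l:=\mathbb E\sum_{m<l}L_m(V_l). \tag{7.1}$$
We bound $W_l$ in three ways. Below, $(Y_t)$ is an independent copy of the chain, and $\mathbb P_w$ is its law when started at $w$.

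**Lemma 7.1.1.** Let $\mu$ be the law of $s_t$ for $t$ uniform in $\{0,\dots,2l-1\}$, and let $\operatorname{Ent}(\mu)=\sum_w\mu_w\ln(1/\mu_w)$. Then $W_l\le2l(1+\operatorname{Ent}(\mu))$.

**Proof.** Let $g(a,w)=\sum_{j<l}Q^j(a,w)$. The strong Markov property at the first visit to $A$ gives
$$\sum_{m<l}L_m(A)=\sum_w\sum_{m<l}\mathbb P_w\big(Y_m=w,\ Y\text{ meets }A\text{ by time }m\big)\le\sum_w\max_{a\in A}g(a,w).$$

Fix $w$. Let $M_t$ be the conditional expectation, given $s_0,\dots,s_t$, of the number of visits to $w$ before time $2l$. This martingale takes values in $[0,2l]$ and has mean $2l\mu_w$. Also $g(s_t,w)\le M_t$ for $t<l$. By Doob's inequality,
$$\mathbb E\max_{t<l}g(s_t,w)\le\int_0^{2l}\min\Big\{1,\frac{2l\mu_w}x\Big\}\,dx=2l\mu_w\Big(1+\ln\frac1{\mu_w}\Big).$$
Summing over $w$ completes the proof. ∎

The next bound does not depend on the number of states. The weight of the closed walks that meet the loop erasure turns out to be the expected length of the walk given its loop erasure. This makes its increments small in mean square.

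**Lemma 7.1.2.** $W_l\le7l^{3/2}$.

**Proof.** Put $z=1-1/l$, so that $z^t\ge1/e$ for $t<l$. Define
$$F(A)=\sum_{m\ge0}z^mL_m(A),\qquad F_t=F(\Gamma_t),\qquad \xi_t=F_t-F_{t-1}-1,$$
with $F_{-1}=0$. For a process $X$, write $\langle X\rangle=\sum_{t\ge0}z^t\,\mathbb EX_t$. Thus $\langle1\rangle=l$.

*Step 1: orthogonality.* Multiply the formula of Lemma 4.2.1 by $z$ and differentiate in $z$. Since
$$z\frac d{dz}\ln\frac{\det(I-zQ_{V\setminus\gamma})}{\det(I-zQ)}=\sum_{m\ge1}z^mL_m(\gamma)$$
and $L_0(\gamma)=k+1$, we obtain
$$\sum_t(t+1)z^t\,\mathbb P(\Gamma_t=\gamma)=F(\gamma)\sum_tz^t\,\mathbb P(\Gamma_t=\gamma).$$
In other words, for every function $f$,
$$\big\langle(F_t-t-1)f(\Gamma_t)\big\rangle=0. \tag{7.2}$$
Apply (7.2) also to the function $\gamma\mapsto\mathbb E[f(\Gamma_{t+1})\mid\Gamma_t=\gamma]$, which does not depend on $t$, and shift the index. This gives $\langle(F_{t-1}-t)f(\Gamma_t)\rangle=0$, where the term $t=0$ vanishes. Subtracting from (7.2),
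$$\langle\xi_t\,f(\Gamma_t)\rangle=0. \tag{7.3}$$

*Step 2: the size of the increments.* By (7.2), $\langle F_t\rangle=\langle t+1\rangle=l^2$. Hence $\langle F_t^2\rangle\ge l^3$ by Cauchy–Schwarz. Using (7.3) with $f=F$,
$$\begin{aligned}\langle\xi_t^2\rangle&=\langle(F_{t-1}+1)^2\rangle-\langle F_t^2\rangle\\&=1+z\langle(F_t+1)^2\rangle-\langle F_t^2\rangle\\&=1+z(2l^2+l)-\langle F_t^2\rangle/l\ \le\ l^2-l.\end{aligned}$$
Also $\langle\xi_t\rangle=0$, by (7.3). Therefore
$$\langle(\xi_t)_+\rangle=\tfrac12\langle|\xi_t|\rangle\le\tfrac12\sqrt{\langle1\rangle\langle\xi_t^2\rangle}\le\tfrac12l^{3/2}.$$

*Step 3: from the loop erasure to the visited set.* We claim that
$$F(V_{t+1})-F(V_t)\le1+(\xi_t)_+ .$$
If $s_t\in V_t$, the left side is zero. Otherwise it is the $z$-discounted weight of the closed walks that visit $s_t$ and avoid $V_t$. In this case $\Gamma_t$ is $\Gamma_{t-1}$ with $s_t$ appended, and $\Gamma_{t-1}\subseteq V_t$. All these walks are therefore counted in $F_t-F_{t-1}=1+\xi_t$.

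Summing over $t<l$ gives $\mathbb E\,F(V_l)\le l+\frac e2l^{3/2}$. Finally, $W_l\le e\,\mathbb E\,F(V_l)\le7l^{3/2}$. ∎

For ergodic $Q$, let $d(t)=\max_u\|Q^t(u,\cdot)-\sigma\|_{\rm TV}$, and let $\tau=\min\{t\ge1:d(t)\le1/4\}$ be the mixing time. Recall that $d(t)\le2^{-\lfloor t/\tau\rfloor}$.

**Lemma 7.1.3.** If $Q$ is ergodic, then $W_l\le Cl\sqrt{\tau\ln(2\tau)}$ for an absolute constant $C$.

**Proof.** Let $m\ge1$ and $A\neq\emptyset$, and let $T$ be the first positive time at which $Y$ is in $A$. Rotate each closed walk that meets $A$ back to its most recent visit to $A$, counted cyclically. A closed walk starting in $A$ is obtained in this way exactly $T$ times. Thus
$$L_m(A)=\sum_{a\in A}\mathbb E_a[T;\,Y_m=a].$$
On the event $Y_m=a$ we have $T\le2\min\{T,\lceil m/2\rceil\}$. Apply the Markov property at time $\lceil m/2\rceil$, together with Kac's formula $\sum_{a\in A}\sigma_a\mathbb E_aT=1$. This gives
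$$L_m(A)\le2+|A|(m+1)\,d(\lfloor m/2\rfloor).$$

Choose an integer $m_0\ge2$, with $m_0=O(\tau\ln(2\tau))$, such that $\sum_{m\ge m_0}(m+1)d(\lfloor m/2\rfloor)\le1$. If $m_0\ge l$, Lemma 7.1.2 already gives the claim.

Otherwise, the terms with $m_0\le m<l$ contribute at most $3l$ to $W_l$. For the terms with $m<m_0$, cover $s$ by at most $2l/m_0$ blocks of length $m_0$. Each block is a training sequence with some initial distribution. By subadditivity and Lemma 7.1.2, these terms contribute at most $14l\sqrt{m_0}$. ∎

Combining (7.1) with the three lemmas and Lemma 4.1.1, we obtain the following theorem.

**Theorem 7.1.4.** For every concept MC with $n$ states, every initial distribution, every $l\ge2$ and every learned MC,
$$\mathbb E\,K(\hat Q)\le\min\big\{2l(1+\ln n),\ 7l^{3/2}\big\}.$$
If $\iota$ is stationary, $\ln n$ may be replaced by $\operatorname{Ent}(\iota)$. If $Q$ is ergodic, then also $\mathbb E\,K(\hat Q)\le Cl\sqrt{\tau\ln(2\tau)}$. In all cases, $\mathbb E\,\kappa(\hat Q)\le1+2\,\mathbb E\,K(\hat Q)$.

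### 7.2 Example

A Markov source can imitate Example 4.1.2 by choosing the path at random in a tree. The way back is then forced, and the detours seldom retrace the path for long.

**Theorem 7.2.1.** There is an absolute constant $c>0$ with the following property. For all $n\ge3$ and $l\ge36$, there is an ergodic reversible concept with at most $n$ states and $\iota=\sigma$ such that, with probability at least $2^{-10}$,
$$\min\{\kappa(\hat Q),K(\hat Q)\}\ge c\,l\min\{\ln n,\sqrt l\}\qquad\text{for both }\hat Q=Q^\circ\text{ and }\hat Q=Q^{\rm ml}.$$

**Proof.** Put
$$k=\min\big\{\lfloor\log_2(n+1)\rfloor-1,\ \lfloor\sqrt l/6\rfloor\big\}\ge1,\qquad p=16k/l<1/2.$$
The states form a complete binary tree of depth $k$, and the chain moves as follows.

- The root moves to each child with probability $p/2$.
- A leaf moves to its parent with probability $p$.
- Every other state moves to its parent with probability $1/4$ and to each child with probability $1/8$.

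With the remaining probability, the chain stays in place.

*Step 1: a trip to a leaf and back.* The depth $x_t$ of $s_t$ is a birth-and-death chain. Its stationary weights are $1/p$ at $0$ and at $k$, and $4$ elsewhere. Since $4(k-1)p<2$, each end has stationary probability at least $1/4$. The expected time from $k$ to $0$ is
$$k/p+2k(k-1)\le l/16+l/18<l/8.$$
From depth $k$, the root is therefore reached within $l/4$ steps with probability at least $1/2$. The depth chain is reversible and holds with probability at least $1/2$, so its eigenvalues are nonnegative. Its return probabilities to $0$ are thus at least the stationary probability of $0$. Consequently, from depth $k$, it is at $0$ at any given time $t\ge l/4$ with probability at least $1/8$.

Let $r=\lfloor l/2\rfloor$. By stationarity and reversibility, given $s_r$, the past and the future are independent runs from $s_r$. Hence the event
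$$\mathcal A=\{x_0=0,\ x_r=k,\ x_{l-1}=0\}$$
has probability at least $\frac14\cdot\frac18\cdot\frac18=2^{-8}$.

*Step 2: time spent near the two ends.* Let $\varepsilon=2^{-16}$ and $h=\lfloor\varepsilon l\rfloor$. The process $x_t-pt$ is a supermartingale. By optional stopping, a run from depth $0$ reaches depth at least $k/3$ within $h$ steps with probability at most $3ph/k\le48\varepsilon$. The symmetric statement holds from depth $k$. After removing from $\mathcal A$ an event of probability at most $96\varepsilon<2^{-9}$, we have
$$x_t<k/3\quad(0\le t\le h),\qquad x_t>2k/3\quad(r\le t\le r+h). \tag{7.4}$$

*Step 3: few crossings.* Condition on $s_r=w$, where $w$ is a leaf. Let $\varphi(v)$ be the depth of the deepest common ancestor of $v$ and $w$. It changes, by $\pm1$, only along the path from the root to $w$.

Let $X_+$ and $X_-$ count its increases and decreases after time $r$. At the interior states of the path, an increase is half as likely as a decrease. The expected number of increases at the root is at most $(p/2)(l/2)=4k$. Thus
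$$\mathbb EX_+\le\tfrac12\mathbb EX_-+4k,\qquad X_-\le X_++k,$$
and so $\mathbb E(X_++X_-)\le19k$. The same bound holds for the past.

By Markov's inequality, the probability that $s_r$ is a leaf and $\varphi$ changes more than $2^{16}k$ times along $s$ is at most $38\cdot2^{-16}<2^{-10}$. We remove this event too. The remaining event has probability at least $2^{-8}-2^{-9}-2^{-10}=2^{-10}$.

*Step 4: the learned MC.* On the remaining event, $s$ is a closed walk on a tree with self-loops, so $N$ is symmetric. Both $Q^{\rm ml}$ and $Q^\circ$ are then irreducible and reversible. Their stationary distributions are the visit frequencies in the first $l-1$ and $l$ positions, respectively.

We have $\varphi(s_t)\le x_t$ for all $t$, and $\varphi(s_t)\ge\min_{r\le i\le t}x_i$ for $t\ge r$. By (7.4), the sets $\{\varphi<k/3\}$ and $\{\varphi>2k/3\}$ each have stationary probability at least $\varepsilon$. The numerator of (4.4) is therefore at least $\varepsilon^2k^2/9$, and its denominator is at most $2^{16}k/l$. The ratio is at least a constant times $lk$, and $k$ is at least a constant times $\min\{\ln n,\sqrt l\}$. ∎

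Theorems 7.1.4 and 7.2.1 answer Problem 2.

**Corollary 7.2.2.** Let $\hat Q$ be $Q^{\rm ml}$ or $Q^\circ$. Uniformly in $n\ge3$ and $l\ge36$,
$$\sup_M\ \mathbb E\,\kappa(\hat Q)=\Theta\big(l\min\{\ln n,\sqrt l\}\big),$$
where the supremum is over ergodic concepts with at most $n$ states. The same holds with $K$ in place of $\kappa$.
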